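# Critical Layers: Morse Inequalities for Any Number of Objectives via Non-dominated Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the Morse theory of several functions envisaged by Smale (Dynamical Systems, New York, 1973, pp. 531–544), for any number of objectives and variables, without a rank assumption and without a no-cycle assumption. Non-dominated sorting cuts the Pareto critical set into finitely many layers, the first of which is the weak Pareto set. The index of a critical point is replaced by the cohomology of its link of improvement. We prove that these local groups fit together along each layer, and that the resulting counts satisfy the strong Morse inequalities. A Poincaré–Hopf formula and bounds on the Betti numbers of the global Pareto set follow. The results hold for generic real analytic mappings and, more generally, for generic mappings definable in an o-minimal structure.

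## 1. Introduction

### 1.1. Pareto optima and Pareto critical points

Let $W$ be a compact smooth $n$-manifold without boundary, and let $u=(u_1,\dots,u_m):W\to\mathbb R^m$ be a smooth mapping whose components are to be maximized. No relation between $m$ and $n$ is assumed. We write $a\le b$ if $a_i\le b_i$ for all $i$, and $a\ll b$ if $a_i<b_i$ for all $i$.

**Definition 1.1.** A point $x$ is a *Pareto optimum* if $u(y)\ge u(x)$ implies $u(y)=u(x)$. It is a *weak Pareto optimum* if no $y$ satisfies $u(y)\gg u(x)$. It is *Pareto critical* if no tangent vector $\xi$ satisfies $Du(x)\xi\gg0$ or, equivalently, if $\sum\lambda_iDu_i(x)=0$ for some nonzero *multiplier* $\lambda\ge0$.

We denote by $P\subset\theta$ the compact sets of weak optima and of Pareto critical points.

### 1.2. The need for a Morse theory of several functions

Lovison [16] showed how to approximate $\theta$ by simplicial complexes. He stressed that in nonconvex problems the global Pareto set is assembled from pieces of different local branches, whose images cross each other. This raises a question. Which configurations of stable and unstable branches are possible on a given domain, and what do they say about the global optima?

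For one function the answer is Morse theory. Smale [20] proposed an extension in which the pieces of $\theta$ of constant index are counted through their relative homology, under rank, transversality and *no-cycle* hypotheses. Wan [21] carried out this program for two functions without cycles. Three difficulties stand in the way of a general theory, and none is removed by perturbing $u$.

1. Improving curves may lead from one branch to another and, elsewhere, back again. Counting whole branches then gives false inequalities (Example 5.4).
2. For $m\ge3$ the degenerate points of $\theta$ contribute even to the Euler characteristic (Example 5.5).
3. For large $m$ the Jacobian may have corank greater than one. Even in corank one, an index does not describe a critical point (Example 5.6).

Budney and Kaczynski [4] allow cycles when $m=2$. Their inequalities count the cell attachments met along a chosen increasing path in the plane; see also [1]. Combinatorial inequalities for several functions on a cell complex are given in [3, 13]. Critical point theory and local indices for vector functions are studied in [7, 18], and stratifications of $\theta$ and of the local optima in [8, 17, 22]. To our knowledge, no Morse relations counting $\theta$ itself have been established in the presence of the three difficulties above.

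### 1.3. Layers and links

We overcome all three with two constructions.

First, we cut $\theta$ by *non-dominated sorting*, the ranking that evolutionary algorithms apply to finite populations [6]. We remove the critical points that are not strictly dominated, then those not strictly dominated among the rest, and so on. Although $\theta$ is in general infinite, the process stops.

Second, we attach to $x\in\theta$ the set of points of a small sphere around $x$ that are at least as good as $x$. The cohomology of this *link of improvement* replaces the index.

Our main result, Theorem 2.5, says that these local groups, summed cohomologically along the layers, satisfy the Morse inequalities. The count depends only on the germ of $u$ along $\theta$. It involves no choice of weights or of a path in the output space.

The proof uses the gradient fields of Smale and Wan, together with classical ideas of Bott on critical manifolds [2], of Gromoll and Meyer on critical groups [12], and of Conley on Morse decompositions [5]. Conley's theory does not apply directly, because the layers touch each other and are not isolated invariant sets. The finiteness argument of Section 3 is related in spirit to Miller's results on conic stratifications [19], which we do not use.

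## 2. The global analysis framework

### 2.1. Pareto–Morse mappings

We call $u$ *tame* if $W\subset\mathbb R^d$ and $u$ are definable in an o-minimal expansion of the real field. Every analytic mapping on a compact analytic manifold is tame. We use freely the standard properties of definable sets [9]: monotonicity, definable choice, curve selection, $C^1$ cell decomposition, triangulation and Hardt triviality. We also use the existence of Whitney stratifications compatible with finitely many definable sets [15].

For $x\in W$ put
$$Q(x)=\{y\in W: u(y)\ge u(x)\}.$$

**Definition 2.1.** A tame smooth mapping is *Pareto–Morse* if every $x\in\theta$ is an isolated point of $\theta\cap Q(x)$. A closed Euclidean ball centered at $x$ is *isolating* if it contains no other point of $\theta\cap Q(x)$.

For $m=1$ the condition says that the critical points are isolated.

**Proposition 2.2 (genericity).** *There is an open and dense set $\mathcal G\subset C^\infty(W,\mathbb R^m)$ whose tame members are all Pareto–Morse.*

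*Proof.* For every $p$, the mappings $W\to\mathbb R^p$ of finite singularity type form an open and dense set, and each fiber of such a mapping contains only finitely many non-submersive points [10, Ch. III]. Let $\mathcal G$ consist of the $u$ such that $u_I=(u_i)_{i\in I}$ has finite singularity type for every nonempty $I$.

Suppose that $u\in\mathcal G$ is tame and that $x\in\theta$ is not isolated in $\theta\cap Q(x)$. Select an injective definable $C^1$ curve $x(t)$ in this set, tending to $x$ as $t\downarrow0$. For small $t$, each $u_i(x(t))$ is constant or has positive derivative. Let $I$ index the constant ones.

A multiplier at $x(t)$ satisfies $\sum\lambda_i\frac{d}{dt}u_i(x(t))=0$, so it is supported in $I$. Hence $I\neq\emptyset$, and the curve consists of non-submersive points in one fiber of $u_I$. This is a contradiction. ∎

*Remark.* By Nash's theorem we may take $W$ semialgebraic, and then polynomial mappings are dense. So Pareto–Morse mappings are dense in $C^\infty(W,\mathbb R^m)$.

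A theorem in Grigoriev's preprint [11, Theorem A] shows that they are also residual. It states that for a residual set of $f\in C^\infty(\mathbb R^D)$, the restriction of $f$ to $[-1,1]^D$ generates an o-minimal structure. Restriction to $m$ disjoint copies of $W$ inside the cube projects onto a direct summand $C^\infty(W,\mathbb R^m)$, so tame mappings are residual by the Kuratowski–Ulam theorem. Nothing else below depends on [11].

### 2.2. The Morse relations

Cohomology is sheaf (Čech) cohomology with coefficients in a field $\Bbbk$. We write $H_c$ for compact supports and $b_q$ for Betti numbers.

**Definition 2.3 (link of improvement).** For $x\in\theta$ and small $\varepsilon>0$, set
$$L(x)=\{y\in Q(x):|y-x|=\varepsilon\},\qquad C^q(x)=\widetilde H^{q-1}(L(x)),$$
with the convention $\widetilde H^{-1}(\emptyset)=\Bbbk$.

By the local conic structure of definable sets, $C^*(x)$ is the local cohomology of $Q(x)$ at $x$. It depends only on the germ of $u$ at $x$.

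Following Smale, a curve $\gamma$ defined on an open interval is *admissible* if $(u\circ\gamma)'\gg0$.

**Definition 2.4 (layers).** The *depth* of $x\in\theta$ is the supremum of the $j$ for which there are $x_1,\dots,x_j\in\theta$ with
$$u(x)\ll u(x_1)\ll\dots\ll u(x_j).$$
The $j$-th *layer* is the set of points of depth $j$.

An *ordered decomposition* of $\theta$ is a finite partition into definable *blocks* $Z_0,\dots,Z_N$ such that:

1. each $\theta^j=Z_0\cup\dots\cup Z_j$ is closed;
2. if an admissible curve tends to a point of $Z_j$ at its initial end and to a point of $Z_{j'}$ at its final end, then $j'<j$.

Asking that prescribed pieces of $\theta$ can be numbered in this way is a no-cycle hypothesis. Part (a) of the following theorem makes such a hypothesis unnecessary.

**Theorem 2.5 (Morse relations for $m$ functions).** *Let $u$ be a Pareto–Morse mapping.*

*(a) The depth is bounded. The layers form an ordered decomposition, whose first block is $P$.*

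*Now let $Z_0,\dots,Z_N$ be the layers, or any other ordered decomposition.*

*(b) Each $Z_j$ carries a complex of sheaves $\mathcal M_j$, given by (4.1), whose stalk at $x$ has cohomology $C^*(x)$. Up to isomorphism in the derived category, it depends only on $Z_j$ and on the germ of $u$ along $\theta$.*

*(c) There is a finite triangulation of $\theta$, compatible with the blocks, such that the cohomology sheaves of the $\mathcal M_j$ are constant on each open simplex $\sigma$.*

*(d) The numbers*
$$M_q=\sum_{j=0}^N\dim H_c^q(Z_j;\mathcal M_j)$$
*are finite, and there is a polynomial $R$ with nonnegative integer coefficients such that*
$$\sum_qM_qt^q=\sum_qb_q(W)t^q+(1+t)R(t).\tag{2.1}$$

*(e) If $x_\sigma$ is any point of $\sigma$, then*
$$\chi(W)=\sum_\sigma(-1)^{\dim\sigma}\bigl(1-\chi(L(x_\sigma))\bigr).\tag{2.2}$$

Equation (2.1) is the usual form of the strong Morse inequalities; in particular $M_q\ge b_q(W)$. For a single Morse function the layers are the critical levels and the links are spheres, so we recover the classical theorem.

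## 3. Sorting the critical set

A *chain* in $\mathbb R^m$ is a finite sequence $c_1\ll\dots\ll c_N$. An *increasing arc* is a definable $C^1$ curve with velocity $\gg0$.

**Lemma 3.1.** *Let $(\Gamma_p)$ be a definable family of bounded subsets of $\mathbb R^m$, none of which contains an increasing arc. Then the lengths of the chains in $\Gamma_p$ are bounded independently of $p$.*

*Proof.* Let $e=\max_p\dim\Gamma_p$; necessarily $e\le m-1$. We argue by induction on $m+e$. The case $e\le0$ is uniform finiteness, so let $e\ge1$.

We may split the family into finitely many definable families and add the bounds. Pieces of dimension less than $e$ are covered by induction. Thus we may assume that each $\Gamma=\Gamma_p$ is a $C^1$ cell of dimension $e$. All the auxiliary sets below again form definable families.

*Step 1: reduction to a graph.* No tangent vector of $\Gamma$ is $\gg0$. By separation, $\Gamma$ has a nonzero normal $\lambda\ge0$ at each point. Let $\Gamma^i$ be the set of points where some such normal has $\lambda_i=0$.

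Project $\Gamma^i$ to $\mathbb R^{m-1}$ by forgetting the $i$-th coordinate. The image contains no increasing arc. Indeed, a subarc would lift to a $C^1$ curve in $\Gamma^i$, whose velocity would have positive product with a normal. Since chains project to chains, induction bounds the chains in $\Gamma^i$.

If $e<m-1$, the $\Gamma^i$ cover $\Gamma$, because a positive normal can be moved along an independent normal direction until one coordinate vanishes. If $e=m-1$, decompose $\Gamma\setminus\bigcup_i\Gamma^i$ into $C^1$ cells. Those of dimension $m-1$ have normals $\gg0$. We are therefore reduced to
$$\Gamma=\{(y,g(y)):y\in D\},\qquad D\subset\mathbb R^{m-1}\text{ open},\qquad\nabla g\ll0 .$$

*Step 2: two auxiliary bounds.* The frontier $\partial\Gamma=\overline\Gamma\setminus\Gamma$ has dimension less than $e$. Suppose that it contains an increasing arc. Take a Whitney stratification of $\overline\Gamma$ compatible with $\Gamma$ and with the arc. Apply Whitney's condition (a) at a point of a one-dimensional stratum in the arc. Some limit of tangent spaces to strata in $\Gamma$ then contains a vector $\gg0$. Such vectors form an open set, so one of them is tangent to $\Gamma$, which is impossible.

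By induction, chains in $\partial\Gamma$ have length at most some $A$. The level sets $\{g=c\}\subset\mathbb R^{m-1}$ contain no increasing arc either. Their chains therefore have length at most some $B$, independent of $p$ and $c$.

*Step 3: counting intervals.* Let $(y_k,g(y_k))$, $1\le k\le N$, be a chain in $\Gamma$. Let $\ell:[1,N]\to\mathbb R^{m-1}$ be the polygonal path with $\ell(k)=y_k$. All its coordinates are strictly increasing. Hence $g\circ\ell$ is strictly decreasing on each component of $\ell^{-1}(D)$, and different integers lie in different components.

For $1<k<N$, the component containing $k$ is an interval $(s_k,t_k)$ with $k-1<s_k<k$. Its image under $g\circ\ell$ is a bounded open interval $J_k$ containing $g(y_k)$. Moreover,
$$(\ell(s_k),\sup J_k)\in\partial\Gamma .$$

If a number $c$ belongs to $r$ of the $J_k$, then $\ell$ contains a chain of length $r$ in $\{g=c\}$, so $r\le B$. Coloring the intervals greedily in the order of their left endpoints, we split them into at most $B$ families of pairwise disjoint intervals.

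Within one family the intervals are ordered like their indices, because $g(y_k)$ increases with $k$. The corresponding points $(\ell(s_k),\sup J_k)$ thus form a chain in $\partial\Gamma$, and the family has at most $A$ members. Hence $N\le AB+2$. ∎

*Proof of Theorem 2.5(a).* An increasing arc in $u(\theta)$ would have a subarc lifting to a $C^1$ curve in $\theta$. The lift would be admissible, which is impossible at critical points. By Lemma 3.1 the depth is bounded.

For each $j$, the points of depth greater than $j$ form a definable open subset of $\theta$. The ends $x,x'\in\theta$ of an admissible curve satisfy $u(x)\ll u(x')$, so $x'$ has smaller depth than $x$. Thus the layers form an ordered decomposition.

Points of $P$ have depth zero. Conversely, if $u(y)\gg u(x)$, then a maximum point of $\sum u_i$ on $Q(y)$ is a critical point strictly dominating $x$. Hence $Z_0=P$. ∎

## 4. From local links to global topology

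Throughout this section $u$ is Pareto–Morse and an ordered decomposition is fixed.

### 4.1. Gradient flows

A *Pareto gradient* is a smooth vector field $X$ with $X=0$ on $\theta$ and $Du\,X\gg0$ off $\theta$. To construct one, cover $W\setminus\theta$ by countably many open sets carrying improving fields, multiply these fields by bump functions, and add them with rapidly decreasing positive coefficients. Convex combinations of Pareto gradients, even with variable coefficients, are Pareto gradients.

Let $\varphi_t$ be the flow of $X$. Each limit set of an orbit is connected, and it is contained in the intersection of $\theta$ with a fiber of $u$. By Definition 2.1 this intersection is finite. Hence the limits
$$\alpha(y)=\lim_{t\to-\infty}\varphi_t(y),\qquad\omega(y)=\lim_{t\to+\infty}\varphi_t(y)$$
exist and belong to $\theta$.

In the next three lemmas, $X_k\to X$ is a $C^1$-convergent sequence of Pareto gradients, with flows $\varphi^k$ and backward limits $\alpha_k$.

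**Lemma 4.1.** *Suppose that $p_k\to x\in Z_j$ and $\varphi^k_{t_k}(p_k)\to y$, with $t_k\ge0$. Then $\alpha(y)=x$ or $\alpha(y)\in\theta^{j-1}$, where $\theta^{-1}=\emptyset$.*

*Proof.* We use induction on $j$, and may assume $y\ne x$. Take an isolating ball around $x$ that does not contain $y$. Let $s_k\le t_k$ be the first time at which the orbit of $p_k$ reaches its boundary, at a point $z_k$. Passing to a subsequence, $z_k\to z$.

Since $X(x)=0$, we have $s_k\to\infty$. The backward orbit of $z$ therefore lies in the ball and in $Q(x)$. It follows that $z\notin\theta$ and $\alpha(z)=x$. The orbit of $z$ is admissible, so $\omega(z)\in\theta^{j-1}$. In particular, this situation cannot occur for $j=0$.

If $t_k-s_k$ has a bounded subsequence, then $y$ is on the orbit of $z$ and $\alpha(y)=x$. Otherwise choose $r_k\le t_k-s_k$ tending to infinity so slowly that $\varphi^k_{r_k}(z_k)\to\omega(z)$. The inductive hypothesis, applied to these points, gives $\alpha(y)\in\theta^{j-1}$. ∎

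**Lemma 4.2.** *If $y_k\to y$ and $\alpha_k(y_k)\in\theta^j$, then $\alpha(y)\in\theta^j$. If moreover $\alpha(y)\in Z_j$, then $\alpha_k(y_k)\to\alpha(y)$.*

*Proof.* Let $x\in\theta^j$ be the limit of any convergent subsequence of $\alpha_k(y_k)$. Choose $p_k$ on the backward orbit of $y_k$, within $1/k$ of $\alpha_k(y_k)$. By Lemma 4.1, $\alpha(y)=x$ or $\alpha(y)\in\theta^{j-1}$. Both assertions follow. ∎

Consequently the sets $A_j=\alpha^{-1}(\theta^j)$ are compact, and $A_N=W$. The set $G_j=A_j\setminus A_{j-1}$ is locally compact, and $\alpha:G_j\to Z_j$ is continuous. We define
$$\mathcal M_j=R\alpha_!\,\Bbbk_{G_j}.\tag{4.1}$$

We need two standard properties of direct images with proper supports [14, Ch. II]. They commute with base change, so the stalk of $\mathcal M_j$ at $x$ has cohomology $H_c^*(\alpha^{-1}(x))$. Moreover, for locally closed $T\subset Z_j$,
$$H_c^*(T;\mathcal M_j)=H_c^*(\alpha^{-1}(T)).\tag{4.2}$$

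**Lemma 4.3.** *Let $x\in\theta$, and let $\gamma_k$ be orbit segments of $X_k$ on which $u$ tends uniformly to $u(x)$. If some points of $\gamma_k$ tend to $x$, then $\gamma_k$ tends uniformly to $x$.*

*Proof.* Otherwise infinitely many $\gamma_k$ cross a shell $r\le|y-x|\le2r$ contained in an isolating ball. The speeds are bounded, so each crossing takes at least a fixed time $\tau>0$. In the limit we obtain an orbit segment of $X$ of duration $\tau$, lying in the shell, on which $u=u(x)$. Its points belong to $\theta\cap Q(x)$, a contradiction. ∎

**Lemma 4.4 (locality).** *Let $T\subset Z_j$, and let $V\subset W$ be an open neighborhood of $T$. Let $O$ be the set of $y\in\alpha^{-1}(T)$ whose backward orbit lies in $V$. Then $O$ is open in $\alpha^{-1}(T)$, and $\alpha^{-1}(T)$ is the increasing union of the sets $\varphi_t(O)$. In particular, $X|_V$ determines $\alpha^{-1}(T)$ up to homeomorphism over $T$.*

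*Proof.* Suppose that $y_k\to y\in O$ in $\alpha^{-1}(T)$ and that $\varphi_{-t_k}(y_k)\notin V$, with $t_k\ge0$. Then $t_k\to\infty$. Choose $r_k\le t_k$ tending to infinity so slowly that $\varphi_{-r_k}(y_k)\to x=\alpha(y)$.

Between the times $-t_k$ and $-r_k$, the values of $u$ on the orbit of $y_k$ lie between $u(\alpha(y_k))$ and $u(\varphi_{-r_k}(y_k))$. Both bounds tend to $u(x)$, the first by Lemma 4.2. Lemma 4.3 gives $\varphi_{-t_k}(y_k)\to x\in V$, a contradiction. So $O$ is open.

Every backward orbit in $\alpha^{-1}(T)$ eventually stays in $V$. This gives the union, and identifies $\alpha^{-1}(T)$ with the direct limit of $O$ under the open embedding $\varphi_{-1}:O\to O$. ∎

### 4.2. Unstable sets and links

The unstable set $\alpha^{-1}(x)$ need not be a manifold, nor definable. We now compare it, in families, with the cone on $L(x)$.

For a compact forward invariant set $K$ of a flow, put $K_\infty=\bigcap_{t\ge0}\varphi_t(K)$. This is the set of points whose whole orbit lies in $K$. Restriction gives an isomorphism
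$$H^*(K)\cong H^*(K_\infty).\tag{4.3}$$
Indeed, the homeomorphism $\varphi_t:K\to\varphi_t(K)$, followed by the inclusion into $K$, is homotopic to the identity. So each restriction $H^*(K)\to H^*(\varphi_t(K))$ is an isomorphism, and (4.3) follows from the continuity of Čech cohomology.

Call $\varepsilon$ *good* for $x$ if the ball of radius $\varepsilon$ is isolating and $y\mapsto|y-x|$, restricted to $Q(x)$, is a trivial fibration over $(0,\varepsilon]$. Then
$$E_\varepsilon(x)=\{y\in Q(x):|y-x|<\varepsilon\}$$
is the open cone on $L(x)$, and $H_c^q(E_\varepsilon(x))=C^q(x)$.

**Proposition 4.5 (comparison).** *Let $T$ be a compact metric space. Let points $x_s\in\theta$ and Pareto gradients $X_s$ depend continuously on $s\in T$, the latter in the $C^1$ topology. Suppose that $\varepsilon$ is good for every $x_s$. Put*
$$\mathbf D=\{(s,y):\alpha_s(y)=x_s\},\qquad\mathbf E=\{(s,y):y\in E_\varepsilon(x_s)\},$$
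*and let $\pi$ be the projection to $T$. Then $\mathbf D$ is locally compact, and*
$$R\pi_!\Bbbk_{\mathbf D}\cong R\pi_!\Bbbk_{\mathbf E}.$$

*Proof.* The set $\mathbf Q=\{(s,y):y\in Q(x_s)\}$ is compact and forward invariant under the fiberwise flow. Let $\mathbf K$ be the closure of the union of the forward orbits of $\mathbf Q\setminus\mathbf E$. It is compact and forward invariant as well.

No point $(s,x_s)$ belongs to $\mathbf K$. Otherwise there would be $s_k\to s$ and orbit segments in $Q(x_{s_k})$, starting at distance at least $\varepsilon$ from $x_{s_k}$, whose final points tend to $x_s$. On these segments $u$ lies between $u(x_{s_k})$ and its final value, so it tends uniformly to $u(x_s)$. This contradicts Lemma 4.3.

Next we claim that
$$\mathbf Q_\infty\setminus\mathbf K_\infty=\mathbf D.\tag{4.4}$$
A point $(s,y)$ belongs to $\mathbf Q_\infty$ exactly when $\alpha_s(y)\in Q(x_s)$. If this limit differs from $x_s$, it lies outside the isolating ball. The backward orbit then eventually stays in $\mathbf Q\setminus\mathbf E$, so the whole orbit lies in $\mathbf K$. If the limit is $x_s$, the backward orbit leaves the closed set $\mathbf K$. This proves (4.4), and hence local compactness.

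Put $\mathbf N=\mathbf Q\setminus\mathbf K$, an open subset of $\mathbf E$. The set $\mathbf N\cap\mathbf Q_\infty$ is closed in $\mathbf N$ and open in $\mathbf D$. Restriction and extension by zero give morphisms
$$R\pi_!\Bbbk_{\mathbf D}\longleftarrow R\pi_!\Bbbk_{\mathbf N}\longrightarrow R\pi_!\Bbbk_{\mathbf E}.$$
By base change it suffices to prove that both are isomorphisms on each fiber. Fix $s$, write $x=x_s$, and denote the fibers by $Q,K,N,E_\varepsilon$.

The left morphism induces the restriction $H^*(Q,K)\to H^*(Q_\infty,K_\infty)$. It is an isomorphism by (4.3) and the five lemma.

For the right morphism, choose $\varepsilon'<\varepsilon$ with $E_{\varepsilon'}\subset N$. Repeat the construction for the single point $x$ and the radius $\varepsilon'$, obtaining $K'$ and $N'$. We have open inclusions
$$N'\subset E_{\varepsilon'}\subset N\subset E_\varepsilon .$$
By (4.4), $K'_\infty=K_\infty$. Hence $H_c^*(N')\to H_c^*(N)$ is an isomorphism, since both groups restrict isomorphically to $H^*(Q_\infty,K_\infty)$. The map $H_c^*(E_{\varepsilon'})\to H_c^*(E_\varepsilon)$ is also an isomorphism, since the complement $L(x)\times[\varepsilon',\varepsilon)$ has zero compactly supported cohomology.

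The map induced by the middle inclusion is therefore both surjective and injective. It follows that $H_c^*(N)\to H_c^*(E_\varepsilon)$ is an isomorphism. ∎

### 4.3. Proof of the Morse relations

*Proof of Theorem 2.5(b).* Proposition 4.5, with $T$ a point, gives $H_c^*(\alpha^{-1}(x))\cong C^*(x)$.

We next show that $\mathcal M_j$ does not depend on the gradient. Given $X_0$ and $X_1$, let $X_s=(1-s)X_0+sX_1$. By Lemma 4.2 the set $\{(s,y):\alpha_s(y)\in Z_j\}$ is locally compact, and $(s,y)\mapsto(s,\alpha_s(y))$ is continuous on it. The direct image of $\Bbbk$ with proper supports is a complex $\mathcal N$ on $[0,1]\times Z_j$. Its restriction to $\{s\}\times Z_j$ is the complex (4.1) for $X_s$.

Apply Proposition 4.5 with $T=[0,1]$ and $x_s=x$. It shows that $\mathcal N$ has constant cohomology sheaves on each segment $[0,1]\times\{x\}$. Let $p$ be the projection to $Z_j$. By proper base change, $Rp_*\mathcal N\to\mathcal N|_{\{s\}\times Z_j}$ is an isomorphism on stalks, for every $s$. The complexes for $X_0$ and $X_1$ are thus isomorphic.

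Finally, if two problems agree near their critical sets, a cutoff provides gradients that agree near these sets. Lemma 4.4 then identifies the corresponding complexes. ∎

*Proof of Theorem 2.5(c).* Apply Hardt triviality to the definable map
$$\rho:\{(x,y)\in\theta\times W:y\in Q(x)\}\to\mathbb R^{d}\times\mathbb R,\qquad\rho(x,y)=(x,|y-x|),$$
compatibly with the subset $\{y\in\theta\}$. Refine the resulting partition of the target to a cell decomposition compatible with $\theta\times\{0\}$.

Then $\theta$ is a finite union of cells $S$. Immediately above each $S\times\{0\}$ there is a band $\{x\in S,\ 0<r<\varepsilon_S(x)\}$ over which $\rho$ is trivial; here $\varepsilon_S$ is positive and continuous, or infinite. By Definition 2.1 and triviality, no point with $y\in\theta$ lies over this band.

If $T\subset S$ is compact and $\varepsilon<\min_T\varepsilon_S$, then $\varepsilon$ is good for all points of $T$. The trivialization preserves $|y-x|$, so it extends over the vertices of the cones. For the family $x_s=s\in T$, it identifies $\mathbf E$ with the product of $T$ and an open cone.

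Triangulate $\theta$ compatibly with the cells $S$ and with the blocks. Let $T$ be a compact subset of an open simplex $\sigma\subset Z_j$, and keep the gradient fixed. By Lemma 4.2, $y\mapsto(\alpha(y),y)$ is a homeomorphism from $\alpha^{-1}(T)$ onto $\mathbf D$. Proposition 4.5 now shows that $\mathcal M_j|_T$ has constant cohomology sheaves. These sheaves are therefore locally constant on $\sigma$, and hence constant. ∎

*Proof of Theorem 2.5(d) and (e).* An open simplex is a Euclidean space, so (c) gives
$$H_c^q(\sigma;\mathcal M_j)\cong C^{\,q-\dim\sigma}(x_\sigma).\tag{4.5}$$
Filter $Z_j$ by its intersections with the skeleta. The long exact sequences show that
$$\dim H_c^q(Z_j;\mathcal M_j)\le\sum_{\sigma\subset Z_j}\dim C^{\,q-\dim\sigma}(x_\sigma)<\infty,\tag{4.6}$$
and that the alternating sums over $q$ of the two sides agree.

By (4.2), the compact pair $(A_j,A_{j-1})$ has the exact sequence
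$$\cdots\to H_c^q(Z_j;\mathcal M_j)\to H^q(A_j)\to H^q(A_{j-1})\xrightarrow{\ \delta_j^q\ }H_c^{q+1}(Z_j;\mathcal M_j)\to\cdots$$
By induction on $j$ all its terms are finite dimensional. Exactness gives
$$\dim H_c^q(Z_j;\mathcal M_j)=b_q(A_j)-b_q(A_{j-1})+\operatorname{rank}\delta_j^q+\operatorname{rank}\delta_j^{q-1}.$$
Summing over $j$ yields (2.1), with $R(t)=\sum_{j,q}(\operatorname{rank}\delta_j^q)\,t^q$.

To obtain (2.2), set $t=-1$, and use the equality of alternating sums in (4.6) together with $\sum_q(-1)^q\dim C^q(x)=1-\chi(L(x))$. ∎

*Remark.* Let $F=\{u\ge a\}$ be the set of points meeting prescribed aspiration levels. It is compact and forward invariant, and $F_\infty=\alpha^{-1}(\theta\cap F)$. By (4.3), the same proof gives (2.1) with $W$ replaced by $F$ and $Z_j$ by $Z_j\cap F$. The complexes are simply restricted.

## 5. Applications

### 5.1. The topology of the global Pareto set

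Use the layers, and let $M'_q=\sum_{j\ge1}\dim H_c^q(Z_j;\mathcal M_j)$ be the contribution of the strictly dominated critical points.

**Theorem 5.1.** *Let $u$ be Pareto–Morse. Then*
$$b_q(W)-M'_q\ \le\ b_q(P)\ \le\ b_q(W)+M'_{q+1}.$$
*Suppose further that, for some $k\ge0$, every $x\in\theta$ that is not a Pareto optimum has $C^q(x)=0$ for $q\le k$. Then $P$ is the set of Pareto optima, and $H^q(W)\to H^q(P)$ is bijective for $q<k$ and injective for $q=k$.*

*Proof.* No nonconstant orbit leaves a weak optimum. Hence $A_0=P$, and $C^0(x)=H_c^0(\{x\})=\Bbbk$ for $x\in P$. Filtering $W\setminus P$ by the sets $A_j\setminus P$ gives $\dim H^q(W,P)\le M'_q$. The inequalities follow from the exact sequence of $(W,P)$.

Under the further hypothesis, points of $P$ are Pareto optima, since their $C^0$ is nonzero. By (4.6), $M'_q=0$ for $q\le k$, and the same exact sequence gives the last assertion. ∎

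For example, suppose that $W$ is connected and that every dominated critical point has a nonempty connected link. Then the Pareto set is connected. Classical connectedness theorems, such as [23], assume instead a global concavity property of the objectives.

### 5.2. Blocks of folds

We now evaluate the count in the nondegenerate situation. A point $x\in\theta$ is a *fold of index $k$* if $Du(x)$ has rank $m-1$ and the generalized Hessian $\sum\lambda_iD^2u_i(x)$ is nondegenerate on $\ker Du(x)$, with $k$ positive eigenvalues. Near a fold, the set $\Sigma$ where $\operatorname{rank}Du<m$ is a manifold of dimension $m-1$. We distinguish two kinds of folds.

- A fold is *positive* if it is a local weak optimum of $u|_\Sigma$. This is always the case when $\lambda\gg0$.
- A fold is *negative* if exactly one $\lambda_i$ vanishes and $\sum\lambda_iD^2u_i(x)$ has $k+1$ positive eigenvalues on $\bigcap_{\lambda_i>0}\ker Du_i(x)$.

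The terminology follows Wan's signs for the ends of critical arcs when $m=2$.

**Proposition 5.2.** *Let $\Bbbk=\mathbb Z/2$. Suppose that a block $Z$ consists of positive and negative folds of index $k$, and that the negative ones form a closed subset $Z^-$ of $Z$. Then its complex $\mathcal M$ satisfies*
$$H_c^q(Z;\mathcal M)\cong H_c^{q-k}(Z\setminus Z^-).$$

*Proof.* Fix $x\in Z$ and relabel so that $\lambda_m>0$. The Morse lemma with parameters gives coordinates $(y,z^+,z^-)$, with $y\in\mathbb R^{m-1}$ and $z^+\in\mathbb R^k$, in which
$$u=(y,\ g(y)+h(z)),\qquad h(z)=|z^+|^2-|z^-|^2 .$$
Here $\Sigma=\{z=0\}$ and $\theta=\{z=0,\ \nabla g\le0\}$. Put $v(y)=(y,g(y))$.

Let $\mathbf 1=(1,\dots,1)$, and replace $y$ by $w=y-\delta h(z)\mathbf 1$, with $\delta>0$ small. Then $u=U(w,h(z))$, where
$$U(w,s)=\bigl(w+\delta s\mathbf 1,\ g(w+\delta s\mathbf 1)+s\bigr),\qquad U(w,0)=v(w),\qquad\partial_sU\gg0 .$$
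If $Y$ is a Pareto gradient for $v$, the field $X=Y(w)+z^+\partial_{z^+}-z^-\partial_{z^-}$ satisfies
$$Du\,X=Dv\,Y+2|z|^2\partial_sU+O(|Y||z|^2).$$
So $X$ is a Pareto gradient near $x$ when $Y$ is small. By Theorem 2.5(b), we may compute $\mathcal M$ with a global gradient equal to $X$ on a product neighborhood $V$ of $x$.

No nonconstant orbit of $Y$ leaves a positive fold. If $T$ is the set of positive folds in $Z\cap V$, the set $O$ of Lemma 4.4 is therefore the product of $T$ and an open ball in the variables $z^+$. Thus $\alpha^{-1}(T)\cong T\times\mathbb R^k$. On $Z\setminus Z^-$, the complex $\mathcal M$ is consequently a local system of rank one placed in degree $k$. Over $\mathbb Z/2$ this system is constant.

If $x$ is negative, we may assume $\partial_1g=0$, $\partial_1^2g>0$, and $\partial_ig<0$ for $i>1$, at $x$. Take
$$Y=\beta(\partial_1g)\Bigl(e_1+\eta\,\partial_1g\sum_{i>1}e_i\Bigr),$$
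where $\eta>0$ is small and $\beta\ge0$ is a small smooth function vanishing exactly on $(-\infty,0]$. This is a Pareto gradient for $v$. The field in parentheses crosses $\{\partial_1g=0\}$ transversally, toward $\{\partial_1g>0\}$. Hence exactly one orbit of $Y$ leaves $x$.

For $T=\{x\}$ we obtain $O\cong[0,1)\times\mathbb R^k$, so $H_c^*(O)=0$. Passing to the increasing union of Lemma 4.4 gives $H_c^*(\alpha^{-1}(x))=0$. Thus $\mathcal M$ vanishes on $Z^-$, and the formula follows. ∎

In particular, suppose that the components of $\theta$ are blocks of this kind and admit an ordering as in Definition 2.4. Let $\theta_k$ be the set of folds of index $k$, and $\theta_k^-$ its negative part. Then
$$M_q=\sum_k\dim H^{q-k}(\theta_k,\theta_k^-).\tag{5.1}$$
This is a count of the type proposed by Smale, and it satisfies (2.1) for every $m$.

### 5.3. Examples

**Example 5.3 (equality).** Let $W=S^2$ and $u=(x_1,x_2)$, as in [16]. The critical set consists of two opposite arcs of the equator, which are the two layers. The optimal arc contributes $1$. The other has index one and two negative ends, so it contributes $t^2$. Thus (2.1) holds with $R=0$.

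**Example 5.4 (branches must be cut).** On the circle let
$$u_1(s)=\frac{\sin s}{2-\cos s},\qquad u_2(s)=u_1(s+\pi).$$
Then $\theta=[-\pi/3,\pi/3]\cup[2\pi/3,4\pi/3]$. Each arc has index zero, a negative left end and a positive right end. Formula (5.1) would give $M_q=0$ for all $q$, contradicting $M_0\ge1$. The reason is that admissible curves lead from each arc to the other.

The images of the arcs cross at $u(0)=u(\pi)$, and the layers are
$$Z_0=[0,\pi/3]\cup[\pi,4\pi/3],\qquad Z_1=[-\pi/3,0)\cup[2\pi/3,\pi).$$
Proposition 5.2 gives $\sum M_qt^q=2+2t$, so (2.1) holds with $R=1$. The same failure of (5.1) occurs on any product $S^1\times W'$, after adding one Morse function on $W'$ to both objectives.

**Example 5.5 (degenerate points must be counted).** Near the origin of $\mathbb R^3$ let
$$u=(y_1+h,\ y_2+h,\ -y_1-y_2+h),\qquad h=-z^4+(a-y_2^2)z^2+y_1z .$$
The critical set is the surface $\partial_zh=0$, parametrized by $(y_2,z)$, and all its multipliers are positive. For $a<0$ it consists of folds of index zero. For small $a>0$ a disc $6z^2+y_2^2<a$ of folds of index one appears.

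With a cutoff, this change can be made inside any closed 3-manifold. It lowers $\chi(\theta_0)-\chi(\theta_1)$ by two, whether or not the boundary ellipse is included in these sets. So a count of the form (5.1) cannot satisfy the Euler relation both before and after the change.

Formula (2.2) supplies the missing terms. The two points $z=0$, $y_2=\pm\sqrt a$ are strict local optima, have empty links, and contribute $+1$ each. The other points of the ellipse are cusps, whose links are discs, and contribute nothing.

**Example 5.6 (groups must replace the index).** Let $K$ be a flag complex on the vertices $1,\dots,m-1$. Every compact polyhedron has such a triangulation for a suitable $m$. Consider
$$u(y,z)=\Bigl(y,\ \ \varepsilon\bigl(\textstyle\sum_iy_i\bigr)^2-\displaystyle\sum_{i<j,\ \{i,j\}\notin K}y_iy_j-|z|^2\Bigr).$$
The origin is a fold of index zero. Shrinking $z$ to zero shows that its link is homotopy equivalent to
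$$\Bigl\{y\ge0:\ \sum_iy_i=1,\ \sum_{i<j,\ \{i,j\}\notin K}y_iy_j\le\varepsilon\Bigr\}.$$
The last sum vanishes exactly on $K$, so for small $\varepsilon>0$ this set is homotopy equivalent to $K$. Such an $\varepsilon$ is a regular value on every face of the simplex. We may therefore perturb the quadratic form to a nondegenerate one, after which the link persists under small perturbations of $u$. Thus every finite homotopy type occurs stably as a link of improvement.

## 6. Conclusions and perspectives

We have obtained Morse relations on the Pareto critical set for any number of objectives. Non-dominated sorting removes the no-cycle hypothesis, and the links of improvement remove the rank and nondegeneracy hypotheses. Since the first layer is the weak Pareto set, the same relations measure how the topology of the optima differs from that of the domain.

Some limitations remain. Our genericity is open and dense among tame mappings, and residual among smooth mappings by [11]. We have not proved the relations on an open set of smooth mappings, and we give no explicit bound on the number of layers. It would also be useful to know when sorting the simplicial approximation of [16] reproduces the numbers $M_q$. A violation of (2.1) or (2.2) would then certify that a computed critical set is incomplete.
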